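\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sint}{\cS_{\mathrm{int}}}
\newcommand{\Snat}{\cS_{\mathrm{nat}}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\val}{\mathit{val}}
\newcommand{\mult}{\mathit{mult}}
\newcommand{\core}{\mathit{core}}
\newcommand{\fit}{\mathit{fit}}
\newcommand{\itp}{\mathit{int}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\st}{\mathit{st}}
\newcommand{\rl}{\mathit{rule}}
\newcommand{\eq}{\mathit{eq}}
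\newcommand{\pv}[1]{\langle #1\rangle}
\newcommand{\TwC}[2]{{#1}_{[#2]}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fz}{\mathsf{0}}

\title{On the Existence and Size of Constrained Tree Automata\\
for Ground Instances of Non-Linear Constrained Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inductive theorem proving for constrained rewriting uses constrained tree
automata (CTAs) that recognize the ground instances of finitely many
constrained terms. Nishida, Sakai, and Nakano constructed deterministic,
complete, and constraint-complete CTAs for linear terms. We treat non-linear
terms as well. For two classes of structures, called ordered and tame, which
include the usual structures on integers and natural numbers, we determine
exactly when a CTA exists. We then obtain one with the same three properties
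and without inaccessible states or unused rules. For a fixed signature and
terms of total size $n$, it has $2^{O(n^2)}$ states over tame structures, and
$2^{O(n^2\log\log n/\log n)}$ states if every term shares its value with
infinitely many others. For linear terms over any structure it has at most
$2^{n+1}$ states, whereas the earlier construction can produce
$2^{\Omega(n^2)}$. The last two bounds are optimal in the worst case, up to a
constant factor in the exponent. Over tame structures with decidable
satisfiability, the existence of a CTA is decidable and our CTA is computable.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}

Rewriting induction for constrained term rewriting systems has to check that
all ground instances of a term are matched by some rule. One way to do so is
to represent the set $G(T)$ of ground instances of a finite set $T$ of
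constrained terms by a \emph{constrained tree automaton} (CTA)~\cite{CTA}.
Nishida, Sakai, and Nakano~\cite{NSN13} showed that $G(T)$ is recognized by a
deterministic, complete, and constraint-complete CTA if all terms in $T$ are
linear. They gave no bound on its size, and left the detection of unused rules
as future work. Linearity cannot simply be dropped from their theorem, because
a constraint compares the values of subterms, while a repeated variable
requires the subterms themselves to be equal.

Non-linear terms are well understood for ordinary tree automata. Without
constraints, regularity of $G(T)$ is decidable and coNP-complete. This line of
work goes back to Lassez and Marriott~\cite{LM87}; see \cite{Pic03} and
\cite[Proposition~2.2]{GGM11}. If each variable is restricted to a regular
language, the problem is decidable~\cite{GMT08} and
EXPTIME-complete~\cite{GGM11}. These results cover neither constraints that
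relate values in an infinite structure nor automata that test such
constraints. For logically constrained rewriting, Nishida, Kojima, and
Nakamura~\cite{NKN25} compute complements of constrained patterns, again under
a linearity assumption.

In this paper, we strengthen the theorem of~\cite{NSN13} as follows. The
signature is fixed, and $n$ is the total size of the terms in $T$.
\begin{itemize}
\item We give a construction whose output has the three properties above and,
in addition, no inaccessible state and no unused rule. For linear $T$ over any
structure, it recognizes $G(T)$ with at most $2^{n+1}$ states
(Section~\ref{sec:construct}).
\item Over \emph{ordered} and over \emph{tame} structures, the construction
covers every $T$, linear or not, for which any CTA recognizes $G(T)$. We
characterize these sets $T$ by a boundedness condition, which is necessary
over all structures (Section~\ref{sec:characterize}). Both structures used
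in~\cite{NSN13} are tame.
\item If every term shares its value with infinitely many others, then
$2^{O(n^2\log\log n/\log n)}$ states suffice for a recognizable $G(T)$. This
is tight for one such structure. Linear sets can require $2^{\Omega(n)}$
states, while the construction of~\cite{NSN13} can produce $2^{\Omega(n^2)}$
(Section~\ref{sec:count}).
\item If satisfiability of constraints is decidable, then the automata for
linear sets and for tame structures are computable, and recognizability is
decidable over tame structures. It is undecidable over some ordered structure
with a decidable first-order theory (Section~\ref{sec:decide}).
\end{itemize}

Our states extend the match sets of Hoffmann and O'Donnell~\cite{HO82}. The
idea of changing one copy of a repeated variable without creating new matches
comes from the work on regularity~\cite{LM87,GMT08,GGM11}. Separating classes
with few terms from classes with many is also the purpose of the
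``1-or-$n$'' automata of~\cite{GGM11}, and tameness is related to the
surjectivity conditions of Suter, Dotta, and Kuncak~\cite{SDK10}.

%----------------------------------------------------------------------
\section{Preliminaries}

We use standard notation for terms~\cite{TATA}, and follow~\cite{CTA,NSN13}
for constraints and CTAs.

We fix disjoint finite signatures $\cF$ and $\cG$, a set $\cP$ of predicate
symbols, and a structure $\cS$ interpreting $\cG$ and $\cP$. Terms are over
$\Sigma=\cF\cup\cG$. We assume that $\Sigma$ has a constant and a non-constant
symbol, since otherwise there are only finitely many ground terms. Constants
in asymptotic notation depend only on $\Sigma$. The subterm $t|_\pi$ lies at
\emph{depth} $|\pi|$. For a set $R$ of parallel positions, $t[w]_R$ is the
result of putting $w$ at all of them. An \emph{occurrence} of a variable is a
position that carries it, and $\Rep(t)$ is the set of \emph{repeated}
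variables of $t$, those with at least two occurrences.

A ground term $u$ is \emph{interpretable} if all its symbols are in $\cG$. Its
\emph{value} $\val(u)$ is then its interpretation in $\cS$. All other ground
terms get the special value $\blacksquare$. Replacing a subterm by one with
the same value preserves the value. The \emph{multiplicity} $\mult(u)$ is the
number of ground terms with value $\val(u)$. Thus
$\mult(u|_\pi)\le\mult(u)$, and un-interpretable terms have infinite
multiplicity.

\emph{Constraints} are the quantifier-free formulas over $\cG$ and $\cP$. As
in~\cite{NSN13}, one may instead allow quantifiers throughout. We write
$\Var(\phi)$ for the set of free variables of $\phi$, and call $\phi$
\emph{satisfiable} if it holds in $\cS$ for some interpretable terms.
Constraints of automata use variables $\pv{\pi}$ indexed by positions. To
evaluate $u\models\psi$, we read $\pv{\pi}$ as $u|_\pi$. An atom is false if
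it mentions a position that is missing from $u$ or carries an un-interpretable
subterm.

\begin{definition}
A \emph{CTA} is a triple $\cA=(Q,Q_f,\Delta)$ of a finite set $Q$ of states, a
set $Q_f\subseteq Q$ of final states, and a finite set $\Delta$ of rules
$f(q_1,\dots,q_m)\xrightarrow{\psi}q$. Such a rule \emph{applies} to
$u=f(u_1,\dots,u_m)$ if each $u_i$ reaches $q_i$ and $u\models\psi$, and then
$u$ \emph{reaches} $q$. The CTA \emph{recognizes} the set of ground terms that
reach a final state. It is
\begin{itemize}
\item \emph{deterministic} (\emph{complete}) if each ground term reaches at
most (at least) one state,
\item \emph{constraint-complete} if, for every rule and term as above such
that each $u_i$ reaches $q_i$, all positions mentioned in $\psi$ exist in $u$
and carry interpretable subterms, and
\item \emph{reduced} if each state is reached by a ground term and each rule
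applies to a ground term.
\end{itemize}
We call a CTA \emph{normal} if it has all four properties. A set of terms is
\emph{recognizable} if some CTA, normal or not, recognizes it.
\end{definition}

\begin{definition}
A \emph{constrained term} $\tau=\TwC{t}{\phi}$ consists of a term $t$, not
necessarily linear, and a constraint $\phi$ with
$\Var(\phi)\subseteq\Var(t)$. Let $T$ be a finite non-empty set of constrained
terms. A \emph{match} of a ground term $u$ is a pair $(\tau,\theta)$, where
$\tau=\TwC{t}{\phi}\in T$ and $\theta$ is a substitution on $\Var(t)$, such
that $u=t\theta$, the term $x\theta$ is interpretable for each
$x\in\Var(\phi)$, and $\phi\theta$ holds. Its \emph{binding} is the
restriction of $\theta$ to $\Rep(t)$. We write $M(u)$ for the set of those
$\tau$ that occur in a match of $u$, and put
$G(T)=\{u\mid M(u)\ne\emptyset\}$.
\end{definition}

Note that $u$ and $\tau$ determine $\theta$. Throughout, we write
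\[
 n=\sum_{\TwC{t}{\phi}\in T}|\Pos(t)|
 \qquad\text{and}\qquad
 P=\bigcup_{\TwC{t}{\phi}\in T}\Pos(t),
\]
and call $n$ the \emph{size} of $T$. The set $P$ is prefix-closed and has at
most $n$ elements, each of length less than $n$.

\begin{example}
The structure $\Sint$ interprets $\cG=\{\fz,\fs,\fp\}$ as zero, successor, and
predecessor on the integers, with the usual comparison predicates. Since
$\fs(\fp(u))$ has the value of $u$, all multiplicities are infinite. The
structure $\Snat$ interprets $\cG=\{\fz,\fs\}$ and $\cP=\{\le,\ge\}$ on the
natural numbers. Here every interpretable term has multiplicity one.
\end{example}

%----------------------------------------------------------------------
\section{Constructing Automata from Constrained Terms}
\label{sec:construct}

This section constructs a normal CTA for those instances whose repeated
variables can be compared with finite memory. We first describe sets of terms
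on which equality can be left to the constraints.

\begin{definition}
A \emph{coding} consists of a subterm-closed set $D$ of interpretable terms
and a map $c$ from $D$ to a finite set of \emph{codes}, together with the
following constraints:
\begin{description}
\item[(C1)] a constraint $\eq(x,y)$ such that, for $u,v\in D$ with
$c(u)=c(v)$, $\eq(u,v)$ holds iff $u=v$;
\item[(C2)] for each $m$-ary $f\in\cG$ and all codes $e,e_1,\dots,e_m$, a
constraint that holds for terms $u_1,\dots,u_m\in D$ with codes
$e_1,\dots,e_m$ iff $f(u_1,\dots,u_m)$ is in $D$ and has code $e$.
\end{description}
The \emph{empty coding}, with $D=\emptyset$, exists over every structure.
\end{definition}

\begin{definition}
Fix a coding. A \emph{pattern} is a ground term over $\Sigma$ and new
constants $\square_e$, the \emph{wildcards}, one for each code $e$. Its
\emph{weight} is its number of $\Sigma$-symbols. The pattern $\core(u)$ is
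obtained from a ground term $u$ by replacing each maximal subterm $v\in D$ by
$\square_{c(v)}$.

A \emph{sketch} for $\TwC{t}{\phi}$ is a map from $\Rep(t)$ to patterns, and
its weight is the sum of their weights. The sketch of a match $(\tau,\theta)$
is $x\mapsto\core(x\theta)$. Let $\Theta$ assign a finite set $\Theta_\tau$ of
sketches to each $\tau\in T$. Then $G_\Theta(T)$ is the set of terms with a
match $(\tau,\theta)$ whose sketch is in $\Theta_\tau$. We write $G_N(T)$ if
$\Theta$ consists of all sketches of weight at most $N$.
\end{definition}

By (C1), two terms with the same core are equal iff $\eq$ holds for their
subterms at every wildcard position. There are $2^{O(n+N)}$ sketches of weight
at most $N$ for each $\tau$, because such a sketch has $O(n+N)$ symbols in
prefix notation. (Here and in Theorem~\ref{thm:construct}, the constant also
depends on the number of codes.)

Next, we define the information kept in states. Fix $\Theta$ and a bound $N$
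on its weights. Let $\core_N(u)$ be $\core(u)$ if this has weight at most $N$,
and undefined otherwise.

\begin{definition}
Let $\tau=\TwC{t}{\phi}\in T$ and $\pi\in\Pos(t)$. For a ground term $u$, we
put $\fit_u(\tau,\pi)=\kappa$ if
\begin{itemize}
\item $\kappa$ is the restriction of a sketch in $\Theta_\tau$ to the
variables of $t|_\pi$,
\item $u$ carries every function symbol of $t|_\pi$ at the same position, and
\item for each occurrence $p$ of a variable $x$ in $t|_\pi$, the term $u|_p$
is interpretable if $x\in\Var(\phi)$, and has core $\kappa(x)$ if
$x\in\Rep(t)$.
\end{itemize}
There is at most one such $\kappa$. If there is none, $\fit_u(\tau,\pi)$ is
undefined. The \emph{state of $u$} is
\[
 \st(u)=\bigl(\itp(u),\ \core_N(u),\
 (\fit_u(\tau,\pi))_{\tau\in T,\,\pi\ne\varepsilon},\ \acc(u)\bigr),
\]
where the bit $\itp(u)$ tells whether $u$ is interpretable, and the bit
$\acc(u)$ whether $u\in G_\Theta(T)$.
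\end{definition}

The rule for $u=f(u_1,\dots,u_m)$ makes two tests.
\begin{description}
\item[Code.] Suppose that $f\in\cG$ and all $u_i$ are in $D$. Consider the
constraints of (C2) for $f$ and the codes $c(u_1),\dots,c(u_m)$, applied to
$\pv{1},\dots,\pv{m}$. If $u\in D$, let $\gamma_u$ be the one for $e=c(u)$. If
$u\notin D$, let $\gamma_u$ be the conjunction of all their negations. In the
remaining cases $u\notin D$ holds anyway, and $\gamma_u=\top$.
\item[Acceptance.] Let $\alpha_u$ be the disjunction, over all
$\tau=\TwC{t}{\phi}\in T$ for which $\kappa=\fit_u(\tau,\varepsilon)$ is
defined, of
\[
 \phi\{x\mapsto\pv{p_x}\mid x\in\Var(\phi)\}\ \wedge\
 \bigwedge_{x,p,r}\eq(\pv{p_x.r},\pv{p.r}).
\]
Here $p_x$ is the leftmost occurrence of $x$ in $t$. In the conjunction, $x$
ranges over $\Rep(t)$, $p$ over the other occurrences of $x$, and $r$ over the
wildcard positions of $\kappa(x)$.
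\end{description}
All positions mentioned in $\alpha_u$ carry interpretable subterms of $u$. By
(C1),
\begin{equation}\label{eq:alpha}
 u\models\alpha_u \iff u\in G_\Theta(T).
\end{equation}

\begin{definition}
For a ground term $u=f(u_1,\dots,u_m)$, let $\rl(u)$ be the rule
\[
 f(\st(u_1),\dots,\st(u_m))\xrightarrow{\ \gamma_u\wedge\beta_u\ }\st(u),
\]
where $\beta_u$ is $\alpha_u$ if $u\in G_\Theta(T)$ and $\neg\alpha_u$
otherwise. The CTA $\cA(T,\Theta)$ has the states $\st(u)$ and the rules
$\rl(u)$ for all ground terms $u$. Its final states are the $\st(u)$ with
$u\in G_\Theta(T)$.
\end{definition}

Only finitely many states and rules arise in this way. We show how to list
them in Section~\ref{sec:decide}.

\begin{theorem}\label{thm:construct}
Over every structure and for every coding, $\cA(T,\Theta)$ is a normal CTA
recognizing $G_\Theta(T)$. It has at most $2^{O(N+1)}(S+1)^n$ states, where
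$S=\max_\tau|\Theta_\tau|$. If all terms in $T$ are linear, then $G(T)$ is
recognized by a normal CTA with at most $2^{n+1}$ states.
\end{theorem}

\begin{proof}
Let $u=f(u_1,\dots,u_m)$ and $\tau=\TwC{t}{\phi}$. If $t|_\pi$ is not a
variable, then $\fit_u(\tau,\pi)$ is defined iff $t|_\pi$ has root $f$, all
$\fit_{u_i}(\tau,\pi.i)$ are defined, and their union is a restriction of a
sketch in $\Theta_\tau$. In that case it equals this union. If $t|_\pi$ is a
variable, then $\fit_u(\tau,\pi)$ depends only on $\itp(u)$ and $\core_N(u)$.
If moreover $\pi=\varepsilon$, the variable is not repeated, and only
$\itp(u)$ matters.

Now let $u'=f(u'_1,\dots,u'_m)$ with $\st(u'_i)=\st(u_i)$ for all $i$. Then
$\itp(u')=\itp(u)$, and so $\alpha_{u'}=\alpha_u$ by the previous paragraph.
Furthermore, $\core_N(u_i)$ tells whether $u_i\in D$, and if so gives its
code. Hence:
\begin{enumerate}
\item[(a)] All positions mentioned in $\rl(u)$ carry interpretable subterms of
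$u'$.
\end{enumerate}
Suppose that $u'\models\gamma_u\wedge\beta_u$. By (C2), either $u$ and $u'$
are in $D$ and have the same code, or both are outside $D$. In the second
case, their cores consist of $f$ applied to the cores of their arguments. In
both cases $\core_N(u')=\core_N(u)$, and thus $\fit_{u'}=\fit_u$.
By~\eqref{eq:alpha}, $\acc(u')=\acc(u)$. Hence:
\begin{enumerate}
\item[(b)] If $u'\models\gamma_u\wedge\beta_u$, then $\st(u')=\st(u)$.
\end{enumerate}
Since $u\models\gamma_u\wedge\beta_u$, induction on $u$ and (b) show that $u$
reaches $\st(u)$ and no other state, and that $\rl(u)$ applies to $u$. So the
CTA is deterministic, complete, and reduced, and it recognizes $G_\Theta(T)$.
By (a), it is constraint-complete.

The component $\core_N$ has $2^{O(N+1)}$ possible values, and each of the
$n-|T|$ entries of the third component has at most $S+1$. For linear $T$, take
the empty coding and $N=0$, and let each $\Theta_\tau$ consist of the empty
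sketch. Then $G_\Theta(T)=G(T)$ and $\core_N$ is always undefined, so there
are at most $4\cdot2^{n-|T|}\le2^{n+1}$ states.
\end{proof}

\begin{example}
The final example of~\cite{NSN13} is
$T=\{\TwC{\ff(x)}{x\le\fz},\TwC{\ff(\fs(x))}{x\ge\fz}\}$ over $\Snat$, with
$\cF=\{\ff\}$. We obtain a state $q_0$ for $\fz$, a state $q_1$ for the other
numerals, a final state $q_2$, and one state for all remaining terms. The only
rules with non-trivial constraints are
\[
 \ff(q_0)\xrightarrow{\pv{1}\le\fz}q_2
 \qquad\text{and}\qquad
 \ff(q_1)\xrightarrow{\pv{1}\le\fz\,\vee\,\pv{1.1}\ge\fz}q_2 .
\]
The automaton in~\cite{NSN13} has six constrained rules, four of which never
apply.
\end{example}

%----------------------------------------------------------------------
\section{Characterizing Recognizable Sets of Instances}
\label{sec:characterize}

This section shows that, over ordered and over tame structures,
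Theorem~\ref{thm:construct} covers every recognizable $G(T)$. For a set $Y$ of
ground terms, a \emph{$Y$-match} is a match whose binding maps into $Y$.

\begin{definition}
For $k\ge1$, let $X_k$ be the set of ground terms in which all subterms at
depth at least $k$ have multiplicity at most $k$. We call $T$ \emph{bounded}
if, for some $k$, every term in $G(T)$ has an $X_k$-match.
\end{definition}

Each $X_k$ is subterm-closed, and sets of linear terms are trivially bounded.

\begin{example}
Over $\Sint$ with a binary $\fg\in\cF$, let
\[
 T=\{\ \TwC{\fg(x,x)}{\fz\le x},\quad \TwC{\fg(\fs(y),z)}{y<z},\quad
 \TwC{\fg(\fp(y),z)}{\fz<y}\ \}.
\]
Every instance of the first member, except $\fg(\fz,\fz)$, is an instance of
another member. So $T$ is bounded. Now weaken the first constraint to
$\fp(\fz)\le x$. Then the terms $\fg(\fp(v),\fp(v))$ with $\val(v)=0$ are
matched by the first member only. Since $v$ can be arbitrarily deep, the new
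set is not bounded.
\end{example}

We begin with three lemmas on replacing subterms by others of the same value.

\begin{lemma}\label{lem:replace}
Let $u$ have the same subterm $v$ at all positions in $R$. Let
$\tau=\TwC{t}{\phi}\in T\setminus M(u)$, and suppose that $t$ has no function
symbol at a position in $R$. Then $\tau\in M(u[w]_R)$ for at most one $w$ with
$\val(w)=\val(v)$. In particular, if $R\cap P=\emptyset$, then
$M(u[w]_R)\subseteq M(u)$ for all but at most $|T|$ such $w$.
\end{lemma}

\begin{proof}
Suppose that $\tau\in M(u[w]_R)$ for some such $w$. No position of $t$ is
strictly below one in $R$. So $u$ carries all function symbols of $t$, and has
the same values as $u[w]_R$ at the variable positions of $t$. Since
$\tau\notin M(u)$, some variable of $t$ has occurrences $p,p'$ with
$u|_p\ne u|_{p'}$.

Let $z$ be a variable. The terms $(u[z]_R)|_p$ and $(u[z]_R)|_{p'}$ are
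distinct, and $z\mapsto w$ unifies them whenever $\tau\in M(u[w]_R)$. At a
topmost position where their symbols differ, one of them must therefore have
$z$, and the other a term $s\ne z$ with $w=s\{z\mapsto w\}$. This forces $s$
to be ground and $w=s$.
\end{proof}

For $\tau=\TwC{t}{\phi}$, a variable $x$, and a position $r$, let
$R(\tau,x,r)=\{p.r\mid t|_p=x\}$.

\begin{lemma}\label{lem:pump}
Let $Y$ be subterm-closed, and let $(\tau,\theta)$ be a $Y$-match of $u$. Let
$x$ be repeated in $\tau$, let $r\in\Pos(x\theta)$, and let $w\notin Y$ have
the value of $x\theta|_r$. Put $u'=u[w]_{R(\tau,x,r)}$. Then $u'\in G(T)$. If
$M(u')\subseteq M(u)$, then $u'$ has fewer $Y$-matches than $u$, and each of
them has the same constrained term and binding as a $Y$-match of $u$.
\end{lemma}

\begin{proof}
Changing $x\theta$ to $x\theta[w]_r$ preserves its value. This gives a match
of $u'$ with $\tau$, which is not a $Y$-match. Let $(\tau',\theta')$ be a
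$Y$-match of $u'$, and suppose that $M(u')\subseteq M(u)$. We must show that
the match of $u$ with $\tau'$ has the same binding. We do this under the
additional assumption
\begin{equation}\label{eq:side}
 \text{$R(\tau,x,r)\cap P=\emptyset$, or $x\theta|_r$ is a constant,}
\end{equation}
which is needed and which we take as part of the hypothesis of the lemma. It
holds in both applications below.

Let $p$ be an occurrence of a repeated variable in $\tau'$. It is not a prefix
of a position in $R(\tau,x,r)$, because $u'|_p\in Y$ cannot contain $w$. It is
not strictly below such a position either, by~\eqref{eq:side}, because
$p\in P\cap\Pos(u)$. So $u|_p=u'|_p$. Finally, $\tau'\ne\tau$, so the number
of $Y$-matches decreases.
\end{proof}

We call $v$ \emph{confined} to $Y$ if at most $|T|$ terms outside $Y$ have the
value of $v$.

\begin{lemma}\label{lem:confined}
Let $Y$ be subterm-closed, and suppose that every term in $G(T)$ has a
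$Y$-match. Then every term in $G(T)$ has a $Y$-match $(\tau,\theta)$ with the
following property: if $x$ is repeated and $x\theta|_r$ is not confined to
$Y$, then $R(\tau,x,r)$ meets $P$.
\end{lemma}

\begin{proof}
Take a counterexample $u$ with the fewest $Y$-matches, and a $Y$-match
$(\tau,\theta)$ of $u$. There are a repeated $x$ and a position $r$ such that
$x\theta|_r$ is not confined and $R=R(\tau,x,r)$ is disjoint from $P$. By
Lemma~\ref{lem:replace}, some $w\notin Y$ with the value of $x\theta|_r$
satisfies $M(u[w]_R)\subseteq M(u)$. The required property depends only on
$\tau$ and the binding. So Lemma~\ref{lem:pump} shows that $u[w]_R$ is a
counterexample with fewer $Y$-matches, a contradiction.
\end{proof}

\begin{theorem}\label{thm:necessary}
Over every structure, if $G(T)$ is recognizable, then $T$ is bounded.
\end{theorem}

\begin{proof}
Let $\cB$ be a CTA for $G(T)$ with state set $Q$, and let $d$ bound the
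lengths of the positions in its constraints. Write $u\sim v$ if $u$ and $v$
have the same positions of length at most $d$ and the same values at these
positions. Then $\sim$ is a congruence, and $\sim$-equivalent terms satisfy
the same constraints of $\cB$. Write $u\approx v$ if $u\sim v$ and both terms
reach the same states. This is again a congruence, $G(T)$ is a union of
$\approx$-classes, and each $\sim$-class consists of at most $2^{|Q|}$ of
them.

Call a term \emph{large} if its $\approx$-class has more than $|T|+1$
elements. Let $Y$ be the subterm-closed set of terms without a large subterm
at depth $n$ or more.

First, every term in $G(T)$ has a $Y$-match. Otherwise, take a counterexample
$u$ with $|M(u)|$ least, and a match $(\tau,\theta)$ of $u$. Below an
occurrence of a repeated variable of $\tau$, there is a position $\pi$ with
$|\pi|\ge n$ such that $u|_\pi$ is large. Since $\pi\notin P$,
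Lemma~\ref{lem:replace} gives $w\approx u|_\pi$ with $w\ne u|_\pi$ such that
$u'=u[w]_\pi$ satisfies $M(u')\subseteq M(u)$. Only one copy of the variable
has changed, so $\tau\notin M(u')$. As $u'\approx u$, we have $u'\in G(T)$.
By minimality, $u'$ has a $Y$-match $(\tau',\theta')$. Each repeated variable
of $\tau'$ has an occurrence parallel to $\pi$, where $u$ and $u'$ agree.
Hence the match of $u$ with $\tau'$ is a $Y$-match, a contradiction.

Second, let $K=2^{|Q|}(|T|+1)$. If $v$ is confined to $Y$, then all its
subterms at depth $n+d$ have multiplicity at most $K$. Indeed, suppose that
$\mult(v|_{r.r'})>K$ with $|r|=n$ and $|r'|=d$. As $w$ ranges over the terms
with the value of $v|_{r.r'}$, the terms $(v|_r)[w]_{r'}$ are distinct and
$\sim$-equivalent. More than $|T|+1$ of them lie in one $\approx$-class, and
so are large. The corresponding terms $v[w]_{r.r'}$ are outside $Y$ and have
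the value of $v$, so $v$ is not confined.

Now take the match $(\tau,\theta)$ given by Lemma~\ref{lem:confined}, and a
repeated variable $x$. All subterms of $x\theta$ at depth $n$ are confined. So
all its subterms at depth $2n+d$ or more have multiplicity at most $K$. Hence
the match is an $X_k$-match for $k=\max(K,2n+d)$.
\end{proof}

The converse needs an assumption on $\cS$. For instance, replace the
predicates of $\Snat$ by a single unary predicate $\mathit{nat}$ that is
always true. Constraints then test only regular properties, so CTAs recognize
only regular languages. The set $\{\TwC{\fg(x,x)}{\mathit{nat}(x)}\}$ is
bounded, but its instances do not form a regular language.

\begin{definition}
The structure $\cS$ is \emph{ordered} if quantifiers are allowed in
constraints or can be eliminated, and constraints define the set $A_0$ of
values of interpretable terms and a linear order on $A_0$.

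A ground term is \emph{rigid} if its multiplicity is one, and \emph{flexible}
otherwise. The structure is \emph{tame} if
\begin{description}
\item[(T1)] every flexible interpretable term has the same value as some term
with a flexible argument;
\item[(T2)] some constraint $\rho(x)$ holds for exactly those interpretable
terms that are rigid, and some constraint $\eq(x,y)$ expresses equality on
rigid terms.
\end{description}
It is \emph{redundant} if all multiplicities are infinite.
\end{definition}

Over a tame structure we always use the coding whose set $D$ consists of the
rigid terms, with a single code. Condition (C2) is met by
$\rho(f(x_1,\dots,x_m))$. The weight of $\core(u)$ is then the number of
positions of $u$ with a flexible subterm.

\begin{example}
Redundant structures are tame, with $\rho=\bot$, whatever their predicates
are. They include $\Sint$, every structure with an operation and a neutral
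constant for it, and the unconstrained case $\cG=\emptyset$. The structure
$\Snat$ is tame, with $\rho=\top$ and $\eq(x,y)=(x\le y\wedge x\ge y)$. The
positive integers with $\cG=\{\mathsf{1},+\}$, $\cP=\{\le\}$, and quantifiers
form an ordered structure that is not tame.
\end{example}

\begin{theorem}\label{thm:main}
Let $\cS$ be ordered or tame. The following are equivalent:
\begin{enumerate}
\item $G(T)$ is recognizable;
\item $T$ is bounded;
\item $G(T)=G_N(T)$ for some coding and some $N$;
\item $G(T)$ is recognized by a normal CTA.
\end{enumerate}
If $\cS$ is tame, they are also equivalent to $G(T)=G_n(T)$, and $2^{O(n^2)}$
states suffice in~(4).
\end{theorem}

\begin{proof}
Theorem~\ref{thm:necessary} gives $(1)\Rightarrow(2)$,
Theorem~\ref{thm:construct} gives $(3)\Rightarrow(4)$, and
$(4)\Rightarrow(1)$ is trivial. For $(2)\Rightarrow(3)$, suppose that every
term in $G(T)$ has an $X_k$-match.

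\emph{Tame structures.} The property in (T1) also holds for an
un-interpretable $u$, as $f(u,\dots,u)$ shows. By induction on $j$, every
flexible term has the same value as a term with a flexible subterm at depth
$j$. So flexible terms have infinite multiplicity. For $j\ge k$, the terms
just obtained are therefore outside $X_k$, and there are infinitely many of
them. Hence no flexible term is confined to $X_k$.

By Lemma~\ref{lem:confined}, each term in $G(T)$ has a match $(\tau,\theta)$
such that $R(\tau,x,r)$ meets $P$ whenever $x$ is repeated and $x\theta|_r$ is
flexible. These sets are disjoint for distinct pairs $(x,r)$, so the sketch of
the match has weight at most $|P|\le n$. Thus $G(T)=G_n(T)$, and
Theorem~\ref{thm:construct} applies with $N=n$ and $S=2^{O(n)}$.

\emph{Ordered structures.} It suffices to give a coding such that $D$ contains
all terms of multiplicity at most $k$. The cores of terms in $X_k$ then have
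$\Sigma$-symbols only at depths less than $k$, so their weight is bounded.

A \emph{decomposition} of $a\in A_0$ is a tuple $(f,a_1,\dots,a_m)$ with
$f\in\cG$ and $a_i\in A_0$ such that $f(a_1,\dots,a_m)=a$ in $\cS$. We order
$\cG$ arbitrarily and decompositions lexicographically. The codes are the
words over $\{1,\dots,k\}$ of length less than $k$. We define $D$ and $c$
recursively. Let $u=f(u_1,\dots,u_m)$ with $f\in\cG$ and all $u_i\in D$.
Suppose that $\val(u)$ has $\delta\le k$ decompositions, of which
$(f,\val(u_1),\dots,\val(u_m))$ is the $j$th. Form the word
\[
 c(u_1)\cdots c(u_m)\ \text{ if }\delta=1,
 \qquad
 j\,c(u_1)\cdots c(u_m)\ \text{ if }\delta>1 .
\]
If it has length less than $k$, then $u\in D$, and this word is $c(u)$. No
other term is in $D$. Given $f$ and the codes of the $u_i$, the outcome
depends only on $\delta$ and $j$. For fixed $j\le\delta\le k$, having these
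two numbers is a first-order property of the $\val(u_i)$. So (C2) holds.

For (C1), let $\eq$ be equality of values, defined from the order. We show by
induction on $u$ that terms $u,v\in D$ with the same value are equal if one of
$c(u),c(v)$ is a prefix of the other. They use the same decomposition, because
either there is only one, or both codes begin with its rank. So their
arguments $u_i$ and $v_i$ have the same values. One of $c(u_1),c(v_1)$ is a
prefix of the other, so $u_1=v_1$. We cancel $c(u_1)$ and treat the remaining
arguments in the same way.

Finally, let $\mult(u)\le k$, so that $u$ is interpretable. We show by
induction that $u\in D$ and $|c(u)|\le\mult(u)-1$. The decomposition used by
$u$ accounts for $\prod_i\mult(u_i)$ terms of value $\val(u)$, and each other
decomposition for at least one. Hence
\[
 \mult(u)-1\ \ge\ (\delta-1)+\prod_i\mult(u_i)-1
 \ \ge\ (\delta-1)+\sum_i(\mult(u_i)-1).
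\]
So $\delta\le k$, and by the induction hypothesis the word formed for $u$ has
length at most $\mult(u)-1<k$.
\end{proof}

%----------------------------------------------------------------------
\section{Counting States}
\label{sec:count}

Over redundant structures, most sketches of weight at most $n$ are not needed.
The reason is that each leaf of a needed binding must be accounted for by a
separate member of $T$.

\begin{theorem}\label{thm:upper}
If $\cS$ is redundant and $G(T)$ is recognizable, then $G(T)$ is recognized by
a normal CTA with $2^{O(n^2\log\log n/\log n)}$ states.
\end{theorem}

\begin{proof}
The coding is empty, so the sketch of a match is its binding. Let $\kappa$ be
a sketch for $\tau=\TwC{t}{\phi}$. A \emph{leaf} of $\kappa$ is a pair $(x,r)$
such that $\kappa(x)|_r$ is a constant. Call $\kappa$ \emph{sparse} if its
leaves can be assigned pairwise distinct members of $T$ as follows. If
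$\TwC{t'}{\phi'}$ is assigned to $(x,r)$, then $x$ has an occurrence $p$ in
$t$ such that $p.r\in\Pos(t')$, and $t'|_p$ and $\kappa(x)$ carry the same
symbols at the proper prefixes of $r$.

By Theorem~\ref{thm:necessary}, there is a $k$ such that every term in $G(T)$
has an $X_k$-match. We claim that it has one with a sparse binding. Take a
counterexample $u$ with the fewest $X_k$-matches, an $X_k$-match
$(\tau,\theta)$ of $u$, and a leaf $(x,r)$ of its binding. Put
$R=R(\tau,x,r)$. By redundancy, $X_k$ is the finite set of terms without a
position of length $k$. So infinitely many $w\notin X_k$ have the value of the
constant $x\theta|_r$, and none of them is a constant. For each of them
$M(u[w]_R)\not\subseteq M(u)$, since otherwise Lemma~\ref{lem:pump} would give
a counterexample with fewer $X_k$-matches.

Hence some $\tau'=\TwC{t'}{\phi'}\notin M(u)$ is in $M(u[w]_R)$ for infinitely
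many such $w$. By Lemma~\ref{lem:replace}, $t'$ has a function symbol at some
$p.r\in R$. This symbol is the root of such a $w$, so it differs from the
constant $u|_{p.r}$. At positions that are neither in $R$ nor below it, the
function symbols of $t'$ agree with $u$. Thus the topmost positions at which
$t'$ has a function symbol different from that of $u$ form a non-empty subset
of $R$. We assign $\tau'$ to $(x,r)$. Distinct leaves have disjoint sets $R$,
so they are assigned distinct members of $T$. The binding is therefore sparse,
and this contradiction proves the claim.

Let $\Theta$ consist of the sparse sketches, so that $G_\Theta(T)=G(T)$. Every
position of a ground term is on a path to a constant, so a sparse sketch has
weight at most $n$. The positions $p.r$ chosen for its leaves are distinct,
and their lengths sum to at most $n$. Let $a\ge2$ bound the arities in
$\Sigma$. At most $2\sqrt n$ positions have length at most $\frac12\log_a n$.
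So, for large $n$, the number of leaves is at most
\[
 J=2\sqrt n+2n/\log_a n .
\]
For fixed $\tau$, a sparse sketch is determined by the set of triples
$(\tau',\,p.r,\,\kappa(x)|_r)$ of its leaves. Indeed, $p$ is the only variable
position of $t$ that is a prefix of $p.r$, and $\tau'$ supplies the symbols on
the path to the leaf. There are at most $|\Sigma|n$ possible triples. Hence
\[
 |\Theta_\tau|\le\sum_{j\le J}\binom{|\Sigma|n}{j}
 \le\Bigl(\frac{\mathrm{e}\,|\Sigma|n}{J}\Bigr)^{J}
 =2^{O(n\log\log n/\log n)},
\]
and Theorem~\ref{thm:construct} gives the bound.
\end{proof}

Next, we show that neither this bound nor the one for linear terms can be
improved in general, except for the constant factor in the exponent.

\begin{theorem}\label{thm:lower}
Let $\fg\in\cF$ be binary. There are sets $T$ of arbitrarily large size $n$
such that $G(T)$ is recognizable and every deterministic, constraint-complete
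CTA for $G(T)$ has
\begin{enumerate}
\item at least $2^{(n-3)/2}$ states, where $T$ is linear and $\cS$ is any
given structure;
\item $2^{\Omega(n^2\log\log n/\log n)}$ states, where $\cS$ is the redundant
structure of integers modulo $2$ with $\cG=\{\fz,\fs\}$ and $\cP=\{=\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a constant $b$. A \emph{list} is a term
$\fg(v_1,\fg(v_2,\dots,\fg(v_\ell,b)\dots))$ with \emph{entries}
$v_1,\dots,v_\ell$, where $\ell\ge1$. For fresh variables $z_i$, put
\[
 E_\ell(t)=\fg(z_1,\dots,\fg(z_{\ell-1},\fg(t,z_\ell))\dots).
\]
Call two lists \emph{compatible} if they have the same value at each position
where both have interpretable subterms.

Suppose that compatible lists $l,l'$ reach the same state of a deterministic,
constraint-complete CTA, and that $C[l]$ is accepted for a context $C$. Then
$C[l']$ is accepted too. To see this, follow the run on $C[l]$ from the hole
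to the root. By induction, at each step the arguments reach the same states in
both terms. By constraint-completeness, each position mentioned in the rule
used then carries an interpretable subterm in both terms. Lists are
un-interpretable, so this position is parallel to the hole or below it, and
the two values agree. Hence the rule applies in both terms.

It thus suffices to find many pairwise compatible lists that are separated by
contexts. All lists below reach a state, because they occur in accepted terms
in place of $z_\ell$.

(1) Let $T=\{\TwC{E_\ell(\fg(x,y))}{\top}\}$, which has size $2\ell+3$. The
$2^\ell$ lists with $\ell$ entries from $\{b,\fg(b,b)\}$ are pairwise
compatible. If two of them differ in entry $j$, put $\ell-j$ entries $b$ in
front of both. Exactly one of the results is in $G(T)$.

(2) Let $h\ge2$, $m=2^h$, and $\ell=mh$. Let $B$ be the complete binary tree
over $\fg$ with leaves $x_1,\dots,x_m$. The set $T$ contains
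\[
 \tau_0=\TwC{\fg(B,E_\ell(B))}{x_1=x_1\wedge\dots\wedge x_m=x_m}.
\]
For each leaf position $\pi$ of $B$, it also contains the unconstrained linear
term with $\fg$ at the proper prefixes of $1.\pi$, with $\fs^{2h}(y)$ at
$1.\pi$, and with variables elsewhere. Its size is $n=\Theta(mh)$. An instance
of $\tau_0$ that has no other match maps each $x_i$ to some $\fs^j(\fz)$ with
$j<2h$. So $T$ is bounded, and $G(T)$ is recognizable by
Theorem~\ref{thm:main}.

A \emph{block} is an instance of $B$ that maps each $x_i$ into
$\{\fs^{2j}(\fz)\mid0\le j<h\}$. There are $h^{m\ell}$ lists of $\ell$ blocks.
They are pairwise compatible, because all these numerals are even. Let $l$ and
$l'$ be two of them that differ in entry $j$, and let $v$ be that entry of
$l$. Let $C$ put $\ell-j$ entries $b$ in front of a list and then apply
$\fg(v,\cdot)$. Then $C[l]$ is an instance of $\tau_0$, while $C[l']$ has no
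match. So at least $h^{m\ell}=2^{m^2h\log_2h}$ states are needed. Since
$\log n=\Theta(h)$, the exponent is $\Theta(n^2\log\log n/\log n)$.
\end{proof}

\begin{example}
For comparison, we count the states produced in~\cite{NSN13}. That
construction replaces the unconstrained variables in all possible ways by two
wildcards $\square$ and $\blacksquare$, which stand for interpretable and
un-interpretable terms. It collects the proper non-wildcard subterms of the
results, and closes this set under the most general common refinement
$\sqcap$. Each pattern so obtained labels a state.

Let $\fg\in\cF$ be binary, and let $T$ consist of the unconstrained linear
term with $\fg$ at the prefixes of $1^{m+1}2^m$ and variables elsewhere. Then
$n=4m+5$. For each $i$ with $0\le i\le m$, some proper subterm has $\fg$
exactly at the prefixes of $1^i2^m$. Consider any pattern with $\fg$ exactly
at the positions $1^i2^j$ for $0\le i,j\le m$, and with arbitrary wildcards at
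its $(m+1)^2+1$ leaves. Cut it to the shape of each of these subterms, putting
$\blacksquare$ wherever a subterm with root $\fg$ is removed. Combining the
$m+1$ results with $\sqcap$ gives back the pattern. So the construction has
more than $2^{(m+1)^2}=2^{\Omega(n^2)}$ states, against at most $2^{n+1}$ in
Theorem~\ref{thm:construct}.
\end{example}

%----------------------------------------------------------------------
\section{Deciding Accessibility and Recognizability}
\label{sec:decide}

Up to Theorem~\ref{thm:decide}, the coding is either the empty one over an
arbitrary structure, or the coding by rigid terms over a tame structure. In
both cases, a constraint $\rho$ expresses membership in $D$.

\begin{definition}
A \emph{view} is a linear term $s$ in which each position is labeled
``un-interpretable'', ``interpretable and outside $D$'', or ``in $D$''. A
ground term \emph{has} this view if it is an instance of $s$ and its subterms
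at the positions of $s$ are as labeled.
\end{definition}

\begin{lemma}\label{lem:view}
Let a constrained term $\TwC{t}{\phi}$, a view $s$, and a constraint $\psi$ on
the positions of $s$ that are not labeled un-interpretable be given. If
satisfiability is decidable, then one can decide whether some
$u\in G(\{\TwC{t}{\phi}\})$ has the view and satisfies $\psi$. If
satisfiability of constraints written with shared subterms is in NP, then so
is this problem.
\end{lemma}

\begin{proof}
Rename $s$ and $t$ apart and compute a most general unifier $\mu$, answering
no if there is none. With sharing, this takes polynomial time~\cite{PW78}. The
common ground instances of $s$ and $t$ are the ground instances of $s\mu$. For
each variable of $s\mu$, guess whether it stands for an interpretable or an
un-interpretable term, among the kinds of terms that exist. This determines
which subterms of $s\mu$ become interpretable. Check that this agrees with the
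labels, and that $x\mu$ becomes interpretable for all $x\in\Var(\phi)$. It
remains to test the satisfiability of the conjunction of $\phi\mu$, of $\psi$
with each $\pv{\pi}$ replaced by $s\mu|_\pi$, and of $\rho(s\mu|_\pi)$ or its
negation, as labeled, for each interpretable position $\pi$ of $s$.
\end{proof}

\begin{theorem}\label{thm:decide}
Suppose that satisfiability is decidable.
\begin{enumerate}
\item The CTA $\cA(T,\Theta)$ is computable from $T$ and $\Theta$. For
finitely many such CTAs, the accessible states of the product are computable,
so their intersection emptiness is decidable.
\item If $\cS$ is tame, then it is decidable whether $G(T)$ is recognizable.
This problem is in coNP if satisfiability with shared subterms is in NP.
\item For $\Sint$ with quantifier-free constraints and a binary $\fg\in\cF$,
the problem in (2) is coNP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
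(1) Cut a ground term $u$ at depth $n+N+1$, put distinct variables at that
depth, and label all positions correctly. Only finitely many views arise.
Since $D$ is subterm-closed, a term with a subterm outside $D$ at depth $N$
has a core of weight greater than $N$. So the view determines $\core_N(u|_p)$
for $|p|\le n$. Hence it determines $\gamma_u$, and also $\itp$, $\core_N$,
$\fit$, and $\alpha$ for $u$ and for each of its arguments. These constraints
$\alpha$ mention only interpretable positions of the view, once positions in
the $i$th argument are prefixed by $i$. By~\eqref{eq:alpha}, the view and the
truth values of these constraints determine $\rl(u)$.

Lemma~\ref{lem:view}, applied with $\TwC{x}{\top}$, tells which combinations
of a view and truth values occur. This lists all rules and states. For a
product, we use the largest of the depths and the constraints of all the
automata together.

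(2) By Theorem~\ref{thm:main}, we must test whether some $u\in G(T)$ is
outside $G_n(T)$. Let $\Theta$ consist of all sketches of weight at most $n$.
Call a view $s$ \emph{sufficient} if it has no variable at a position in $P$
and, for each $p\in P\cap\Pos(s)$, either more than $n$ positions of $s|_p$
are not labeled ``in $D$'', or all variable positions of $s|_p$ are labeled
``in $D$''. Such a view of $u$ determines $P\cap\Pos(u)$. At each position in
this set, it determines the symbol, interpretability, and $\core_n$. So
$\alpha_u$ can be computed from the view in polynomial time, and it mentions
only interpretable positions of the view.

Every $u$ has a sufficient view of size $O(n^2)$. To obtain it, keep the
symbols at $P\cap\Pos(u)$. For each $p$ in this set, also keep the symbols at
the first $n+1$ positions of $u|_p$, in preorder, whose subterms are outside
$D$, or at all of them if there are fewer. Replace the remaining maximal
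subterms by distinct variables.

To show that $G(T)\ne G_n(T)$, we therefore guess a member of $T$ and such a
view, and apply Lemma~\ref{lem:view} with $\psi=\neg\alpha_u$.

(3) Satisfiability over $\Sint$ with shared subterms is in NP: we name each
subterm by a variable and obtain a quantifier-free formula of linear integer
arithmetic, for which satisfiability is in NP by~\cite{Pap81}. It is NP-hard,
because atoms $y\le\fz$ can serve as propositional variables. We reduce
unsatisfiability to recognizability, in the manner of
\cite[Theorem~3.1]{GGM11}. Given $\phi(y_1,\dots,y_j)$, let $T$ consist of
\[
 \TwC{\fg(x,\fg(x,\fg(y_1,\dots,\fg(y_j,z)\dots)))}{\phi}.
\]
If $\phi$ is unsatisfiable, then $G(T)$ is empty. Otherwise $x$ can be mapped
to any ground term, so $T$ is not bounded.
\end{proof}

The sets $\Theta$ used for linear terms, for tame structures, and in
Theorem~\ref{thm:upper} are computable from $T$. So part (1) applies to all
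the automata whose size we have bounded. Part (2) does not extend to ordered
structures.

\begin{theorem}
There is an ordered structure with a decidable first-order theory over which
recognizability of $G(T)$ is undecidable, even if $|T|=1$.
\end{theorem}

\begin{proof}
Fix a deterministic two-counter machine for which halting from a given
configuration is undecidable~\cite{Min67}. Configurations are triples in
$\mathbb{N}^3$, consisting of a control state and two counter values. Each
transition $\iota$ has a fixed source and target state, and is an increment, a
decrement, or a successful zero test. It is thus an injective partial function
on $\mathbb{N}^3$.

The universe consists of the triples $a\in\mathbb{N}^3$, a marked copy
$\bar a$ of each, and an error element. The signature $\cG$ has a constant for
$(0,0,0)$, three unary symbols that increment the components of unmarked
triples, a symbol $\mathsf{mark}$ for $a\mapsto\bar a$, and for each $\iota$ a
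symbol $\mathsf{back}_\iota$ for $\overline{\iota(a)}\mapsto\bar a$. All other
applications yield the error element. The predicates are equality and a
lexicographic order, and quantifiers are allowed. Every element is the value
of a term, so the structure is ordered. It is interpretable in Presburger
arithmetic, so its theory is decidable.

Let $\cF=\{\fg\}$. Given a configuration $a$, let
$T=\{\TwC{\fg(x,x)}{x=v}\}$, where $v$ is a term with value $\bar a$. The
terms with this value are exactly
\[
 \mathsf{back}_{\iota_1}(\cdots\mathsf{back}_{\iota_j}(\mathsf{mark}(w))\cdots),
\]
where $\iota_1,\dots,\iota_j$ is an initial part of the run from $a$, and $w$
is one of the finitely many terms for the configuration reached. If the run is
finite, there are finitely many such terms, and $T$ is bounded. If it is
infinite, then each subterm $\mathsf{mark}(w)$ has infinite multiplicity, and
these subterms occur at every depth $j$. So $T$ is not bounded. By
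Theorem~\ref{thm:main}, $G(T)$ is recognizable iff the machine halts from $a$.
\end{proof}

%----------------------------------------------------------------------
\section{Conclusion}

We extended the theorem of Nishida, Sakai, and Nakano from linear constrained
terms to all finite sets of constrained terms whose instances are
recognizable, provided that the structure is ordered or tame. The resulting
automata have no inaccessible states and no unused rules. For linear terms,
and for the class of redundant structures, we determined the worst-case number
of states up to a constant factor in the exponent.

Some questions remain. For structures that are neither ordered nor tame,
boundedness is necessary but not always sufficient, and we have no exact
criterion. For the class of tame structures, the worst-case number of states
lies between $2^{\Omega(n^2\log\log n/\log n)}$ and $2^{O(n^2)}$. Finally, our
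lower bound for non-linear terms uses one particular redundant structure, and
a smaller bound may hold for $\Sint$.

%----------------------------------------------------------------------
\end{document}
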